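# The Price of Abstention: Sharp Limits on Epistemic Filtering with Independent Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

In epistemic filtering, agents answer $n$ calibration questions, use their own score to decide whether to abstain, and settle a final binary question by majority. We determine how much of the error exponent of optimal score-weighted voting this procedure can retain, for independent agents whose competences are sampled from a common population.

If the abstention rule is fixed without knowledge of the population, and mean competence is at least $1/2$, the smallest possible worst-case loss is a factor $(1+o(1))2^{n/2}$. If the weighted exponent is also known to be at least $h\le1$, the best exponent such a rule can guarantee is $\Theta(\max\{h^{3/2},2^{-n/2}h\})$. If the rule is instead tuned to the population, the worst-case loss is a factor $\frac{1-\ln2}{2}n+O(\log n)$, with no assumption on mean competence. The lower bound in this last result comes from writing the square root of the binomial distribution as a mixture of binomials.

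## 1 Introduction

A group that has tested its members can use the results in two ways. It can weight their votes, or it can let the weaker members stay silent and count the remaining votes equally. The second option is simpler and needs no disclosure of scores. We ask how many more agents it requires.

**The Condorcet Jury Theorem.** For independent voters of equal competence above $1/2$, the probability of a wrong majority decays exponentially in the number of voters. Karge [1] studied such guarantees for agents who first learn about their own competence and vote only if they pass a *confidence gate*. The rate of decay is the *error exponent*. The number of agents needed to reach a small error probability is asymptotically inversely proportional to it. A limit on the exponent therefore constrains every refinement of the concentration bound in [1].

### 1.1 The Voting Framework: Fixed and Tuned Gates

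Each agent has an unknown competence, drawn from a population. It answers $n$ calibration questions, and a gate turns its score into a decision to vote or abstain. The benchmark uses the same agents and scores, with the best nonnegative weight for each score. The *price* of a gate is the benchmark's exponent divided by the gate's exponent.

A *fixed* gate is chosen without knowledge of the population, as when agents reason only about their own reliability. A *tuned* gate is the best gate for the actual population.

**Example 1.** The simulations in [1] use $n=19$. With a uniform prior and both thresholds set to $1/2$, an agent votes when its score is at least 10. Among populations in which nobody is worse than chance, our results give the following worst-case prices.

| Gate | Worst-case price at $n=19$ |
|---|---|
| Vote if the score is at least 10 | at least $262{,}144$ |
| Any fixed gate | at least $724$ |
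| Tuned gate | less than $6.1$ |

### 1.2 Related Work

**Epistemic Filtering.** The closest work is the revised version [2] of [1], whose sampled-population model we use. It computes the exponent of a given gate, shows that a score cutoff is optimal among gates, and shows that no population-independent gate that sometimes abstains is always beneficial. Those results concern equal weights, and the last one is qualitative. We determine the worst-case cost of not knowing the population, and the cost that remains when it is known.

**Weighting and Selecting Voters.** Log-odds weights are optimal for known competences [3]. Estimated competences are studied in [4], and exact exponents in [5]. Worker selection and the option to answer "unsure" are analysed in [6, 7]. Strategic abstention is treated in [8, 9], and the welfare cost of equal votes in [10]. One of our hard instances is the familiar mixture of perfect experts and guessers, used against plain majority voting in [11].

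**Quantized Hypothesis Testing.** A gate compresses a score and an answer into one of three messages. Compression to a bounded number of messages can preserve squared Hellinger distance $d^2$ on $k$ outcomes up to a factor $O(\min\{k,\log(4/d^2)\})$, and this is tight for arbitrary pairs of distributions [12, 13]. When nobody is worse than chance, this already yields an $O(n)$ bound for tuned gates. It gives no lower bound here, because calibration produces only mixtures of binomial distributions. We show that such mixtures force a linear loss, and we find its constant.

**Contributions.** In the independent sampled-population model, we prove:

1. The optimal worst-case price of a fixed gate is $(1+o(1))2^{n/2}$ when mean competence is at least $1/2$ (Theorem 1).
2. Under the same assumption, the best fixed gate turns a weighted exponent of at least $h\le1$ into a guarantee of $\Theta(\max\{h^{3/2},2^{-n/2}h\})$ (Theorem 2).
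3. The worst-case price of the tuned gate is $\frac{1-\ln2}{2}n+O(\log n)$ (Theorem 3).
4. With public scores and one extra calibration round, a price of $O(n)$ is attainable without knowing the population, when the weighted exponent is at most 1 (Corollary 4).

### 1.3 Motivational Scenario

Confidence gates were proposed in [1] as a way to reduce collective hallucination in panels of language models. The model is symmetric in the two alternatives, so our exponents also govern the probability that a panel accepts a false claim. For independent panel members, the results compare three designs: each model decides alone when to say "I don't know", the operator tunes a common cutoff, or the operator weights the answers.

## 2 Preliminaries

**Agents and Scores.** There are $N$ agents and $T=n+1$ binary tasks, with $n\ge3$. Competences $p_1,\dots,p_N$ are drawn independently from a *population* $\mu$ on $[0,1]$. Given the competences and the ground truths, all answers are independent, and those of agent $i$ are correct with probability $p_i$. An agent's *score* is its number of correct answers on the first $n$ tasks. The last task is decided by vote, and ties count as errors.

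We write $\theta=2p-1$, $x_+=\max\{x,0\}$, and $\delta_p$ for the point mass at competence $p$. A population is *competent* if $\theta\ge0$ almost surely, and *competent on average* if $\int\theta\,d\mu\ge0$. Put

$$P_k(p)=\binom nk p^k(1-p)^{n-k},\qquad \pi_k=P_k(1/2),\qquad \Pi_j=\sum_{k\ge j}\pi_k .$$

The probabilities of scoring $k$ and then answering correctly or incorrectly are

$$a_k=\int pP_k\,d\mu,\qquad b_k=\int(1-p)P_k\,d\mu .$$

**Definition 1 (Gate).** A gate is a vector $q\in[0,1]^{n+1}$. An agent with score $k$ votes with probability $q_k$, using private randomness. The *pass function* and the *level* of the gate are

$$s(\theta)=\sum_kq_k\pi_k(1+\theta)^k(1-\theta)^{n-k},\qquad \alpha=s(0).$$

A *cutoff gate* has $q_k=0$ for $k<J$, $q_J>0$, and $q_k=1$ for $k>J$, for some $J$. It is *deterministic* if $q_J=1$.

Thus $s(\theta)$ is the probability that an agent of competence $(1+\theta)/2$ votes, and $\alpha$ is the probability that a guesser votes. There is one cutoff gate of each level in $(0,1]$.

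Given the score, the order of successes is uniform whatever the competence. Definition 1 therefore covers every common rule based on the agent's own record of successes. It includes the Beta-confidence gates of [1]. It also includes agent-specific priors and thresholds that are drawn i.i.d. and independently of competence.

**Error Exponents.** For a gate $q$, define

$$A=\sum_kq_ka_k,\quad B=\sum_kq_kb_k,\quad Q=A+B=\int s\,d\mu,\quad M=A-B=\int\theta s\,d\mu .$$

So $Q$ is the turnout and $M$ is the expected margin per agent. Let

$$G=(\sqrt A-\sqrt B)_+^2,\qquad H=\sum_k(\sqrt{a_k}-\sqrt{b_k})_+^2 .$$

The exponent of a rule is $\lim_{N\to\infty}-\frac1N\ln\mathbb P(\text{error})$, with $n$ and $\mu$ fixed. Throughout, populations are assumed to satisfy $\mu((0,1))>0$ and $H>0$. If $H=0$, no nonnegative weights give a positive exponent.

**Proposition 1 (known).** *Majority voting behind the gate $q$ has exponent $I_q=-\ln(1-G)$, and a deterministic cutoff maximizes it. The largest exponent of a weighted majority with nonnegative score-dependent weights is $I_w=-\ln(1-H)$.*

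**Proof.** The first sentence is [2, Theorems 2 and 4]. By Cramér's theorem, weights $w_k\ge0$ have exponent

$$-\ln\inf_{\lambda\ge0}\sum_k\big(a_ke^{-\lambda w_k}+b_ke^{\lambda w_k}\big).$$

Each summand is minimized at $\lambda w_k=\frac12(\ln(a_k/b_k))_+$, where the sum equals $1-H$. ∎

For a competent population, these weights give the likelihood-ratio test based on all scores and answers. We write $G^*=\max_qG$ and $I^*=\max_qI_q$.

**Definition 2 (Price).** The price of $q$ on $\mu$ is $I_w/I_q$. The price of the tuned gate is $I_w/I^*$.

## 3 Probabilistic Structure of Calibration Scores

This section develops the tools for Section 4. We first record the constraints that calibration imposes on $(a_k,b_k)$. We then bound the loss of a cutoff gate, and finally construct a measure on which no cutoff does well.

**Monotonicity.** Let $u_j=2^n\int p^j(1-p)^{n+1-j}\,d\mu>0$. Then

$$a_k=\pi_ku_{k+1},\qquad b_k=\pi_ku_k .$$

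By Cauchy–Schwarz, $(u_j)$ is log-convex. Hence it is convex, and $a_k/b_k$ is nondecreasing. Let $\kappa$ be the least $k$ with $a_k\ge b_k$, so that $u_k$ is nondecreasing for $k\ge\kappa$. For $k\ge\kappa$, put

$$y_k=\sqrt{a_k/b_k}-1,\qquad d_k=y_k-y_{k-1}\ge0,\qquad W_k=\sum_{j\ge k}b_j,$$

with the conventions $y_{\kappa-1}=0$ and $W_{n+1}=0$. Then $H=\sum_{k\ge\kappa}b_ky_k^2$. We also write $M_+=\sum_{k\ge\kappa}(a_k-b_k)$.

**Lemma 1.** *For every population and gate:*

1. *$G\le H\le\min\{M_+,\int\theta_+^2\,d\mu\}$.*
2. *If $M>0$, then $M^2/(2Q)\le G\le M^2/Q$ and $1-G\le\sqrt{1-M^2}$.*
3. *$I_w/I_q\ge H/G$.*
4. *If $q_k=0$ for all $k<\kappa$, then $\sum_{k\ge\kappa}q_kb_ky_k\le\sqrt{BG}$.*

**Proof.** (1) The function

$$f(a,b)=(\sqrt a-\sqrt b)_+^2=\sup_{\lambda\ge0}\big[a(1-e^{-\lambda})-b(e^\lambda-1)\big]$$

is homogeneous and subadditive. Hence $G\le H\le\int f(p,1-p)\,d\mu$. Also $f(p,1-p)=1-\sqrt{1-\theta_+^2}\le\theta_+^2$ and $f(a,b)\le(a-b)_+$.

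(2) We have $G=M^2/(\sqrt A+\sqrt B)^2=Q-\sqrt{Q^2-M^2}$. The denominator lies in $[Q,2Q]$. The last expression decreases in $Q$, and $Q\le1$.

(3) The function $-\ln(1-x)/x$ is increasing.

(4) The sum equals $\sum_kq_k\sqrt{a_kb_k}-B\le\sqrt{AB}-B=\sqrt{BG}$. ∎

**Cutoff Gates.** A cutoff can lose information by discarding useful votes, or by diluting strong votes with weak ones. Its level controls both effects.

**Lemma 2.** *Let $\mu$ be competent on average, and let $q$ be the cutoff gate of level $\alpha\le1/2$. Then:*

1. *$s'$ is log-concave, $Q\le\alpha+nM$, and $M\ge\int\theta(s-\alpha)\,d\mu$, where the integrand is nonnegative.*
2. *$H/G\le\max\{1/\alpha,\ \alpha2^n(1-\alpha)^{-2}+4n\}$.*
3. *$H\le2M+G/\alpha$.*

**Proof Sketch.** If the gate admits only scores at least $\kappa$, we decompose $(y_k)$ into step functions. Otherwise, convexity of $(u_j)$ shows that the harmful scores cancel at most a fraction $\alpha$ of the margin. Appendix A.1 has the full proof.

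**The Square Root of the Binomial Distribution.** The price of tuned gates is governed by

$$t_k=\frac{\sqrt{\Pi_k}-\sqrt{\Pi_{k+1}}}{\sqrt{\Pi_k}+\sqrt{\Pi_{k+1}}},\qquad \Lambda_n=\sum_{k=0}^nt_k .$$

For instance, $\Lambda_{19}<4.1$.

**Lemma 3.** $\Lambda_n=\frac{1-\ln2}{2}\,n+O(\log n)$.

**Lemma 4.** *For all sufficiently large $n$, there is a finite measure $\nu$ on $(1/2,1)$ such that the numbers $\gamma_k=\pi_k^{-1/2}\int\theta P_k\,d\nu$ satisfy*

$$\sum_{k\ge j}\sqrt{\pi_k}\,\gamma_k\le\sqrt{(1+8/n)\,\Pi_j}\qquad(0\le j\le n),\tag{1}$$

$$\sum_k\gamma_k^2\ge\Lambda_n-O(\log n).\tag{2}$$

**Proof Sketch.** Lemma 3 reduces to a Riemann sum. For Lemma 4, the ideal choice would be $\gamma_k=\sqrt{t_k}$, which makes the sums in (1) telescope. The difficulty is to realize it approximately with a positive measure. We construct a measure $\sigma$ with $\int P_k\,d\sigma=\sqrt{\pi_k}$, under which $\theta$ is close to $t_k$ given a score $k$ well above $n/2$. We then take a truncation of $\theta^{-1/2}d\sigma$. The full proofs are in Appendices A.2 and A.3.

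## 4 Derivation of the Price of Abstention

### 4.1 Fixed Gates

**Theorem 1.**

1. *For every gate of level $\alpha$, the supremum of its price over competent populations is at least*
$$\max\{1/\alpha,\ \alpha2^n\}\ge2^{n/2}.$$
*This holds even over those competent populations for which $I^*=I_w$.*
2. *The cutoff gate of level $2^{-n/2}$ has price at most $(1+O(1/n))\,2^{n/2}$, uniformly over populations that are competent on average.*

**Proof.** (1) We may assume $\alpha>0$, since otherwise nobody votes. For $\mu=\delta_p$ with $1/2<p<1$, compulsory voting attains $I_w$, and $G=s(\theta)H$. As $p\downarrow1/2$, we get $H/G\to1/\alpha$.

Now let $\mu=(1-\epsilon)\delta_{1/2}+\epsilon\delta_1$. Here $a_k=b_k$ for $k<n$, so admitting only perfect scores attains $I_w$. We have $b_n=(1-\epsilon)2^{-n-1}$ and $a_n=b_n+\epsilon$, so $H\sim2^{n-1}\epsilon^2$ as $\epsilon\to0$. Moreover, $B=(1-\epsilon)\alpha/2$ and $0\le M\le\epsilon$, so

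$$G\le\frac{\epsilon^2}{4B}=\frac{\epsilon^2}{2\alpha(1-\epsilon)}.$$

Thus $\liminf H/G\ge\alpha2^n$. Lemma 1(3) transfers both bounds to the price.

(2) Lemma 2(2) gives

$$H/G\le2^{n/2}+O(n).\tag{3}$$

Since $I_w\le H/(1-H)$ and $I_q\ge G$, this proves the claim when $H\le1/n$. Appendix A.4 treats $H>1/n$. ∎

The gate in part (2) requires a score of about $0.89n$, since the binary entropy of $0.89$ is about $1/2$. The theorem also holds with $I^*$ as the benchmark, so it measures the value of knowing the population even when weights are forbidden.

These hard populations are close to pure guessing. The next theorem shows what survives when the weighted exponent is bounded away from zero.

**Theorem 2.** *Let $n\ge3$ and $0<h\le1$. With the infimum taken over populations that are competent on average and have $I_w\ge h$,*

$$\sup_q\ \inf_\mu\ I_q=\Theta\big(\max\{h^{3/2},\ 2^{-n/2}h\}\big).$$

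*The implied constants are absolute. The upper bound holds even over competent populations with $I^*\ge h$.*

**Proof.** The lower bound is proved in Appendix A.5. For the upper bound, fix $q$ and put $\ell=\max\{\sqrt h,2^{-n/2}\}$. If $\ell>1/32$, the homogeneous population with $I^*=I_w=h$ has $I_q\le32\ell h$. So suppose $\ell\le1/32$, and let

$$\theta_1=2\sqrt h,\qquad p_*=(1+\theta_1)/2,\qquad z=s(\theta_1).$$

If $z\le2\ell$, take $\mu=\delta_{p_*}$. Then $G^*=H\in[2h,4h]$, while $G=zH\le8\ell h$.

If $z>2\ell$, put mass $\ell/z$ at $p_*$, mass $\epsilon=3\ell\sqrt h$ at $1$, and the remaining mass at $1/2$. Then $Q\ge\ell$ and $0<M\le5\ell\sqrt h$, so $G\le25\ell h$.

To check that $I^*\ge h$ in this case, let $L=2\log_2(1/\ell)\le n$. Since $2\ell L\le5/8<\ln2$,

$$b_n\le\tfrac12p_*^{\,L}\le\tfrac12\ell^2e^{2\ell L}\le\ell^2 .$$

Therefore $a_n\ge b_n+\epsilon\ge(\sqrt{b_n}+\sqrt h)^2$, and admitting only perfect scores gives $G^*\ge h$.

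In both cases $G\le1/2$, so $I_q\le2G\le50\ell h$. ∎

Once $n\ge\log_2(1/h)$, a jury of size proportional to $1/h$ must therefore be replaced by one of size proportional to $(1/h)^{3/2}$. Longer calibration does not reduce this worst-case gap.

### 4.2 Tuned Gates

**Theorem 3.** *Every population satisfies $H\le\Lambda_nG^*$ and $I_w\le(\Lambda_n+2)I^*$. Moreover,*

$$\sup_\mu\frac{I_w}{I^*}=\frac{1-\ln2}{2}\,n+O(\log n),$$

*whether the supremum ranges over all populations or only over competent ones.*

**Proof.** *Upper bound.* Applying Lemma 1(4) to the deterministic cutoff at $j\ge\kappa$ gives $\sum_{k\ge j}b_ky_k\le\sqrt{G^*W_j}$. The standard combination of summation by parts and Cauchy–Schwarz now yields

$$
\begin{aligned}
H=\sum_{j\ge\kappa}d_j\sum_{k\ge j}b_ky_k
&\le\sqrt{G^*}\sum_{j\ge\kappa}d_j\sqrt{W_j}\\
&=\sqrt{G^*}\sum_{k\ge\kappa}y_k\big(\sqrt{W_k}-\sqrt{W_{k+1}}\big)\\
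&\le\sqrt{G^*H}\,\Bigg(\sum_{k\ge\kappa}\frac{\sqrt{W_k}-\sqrt{W_{k+1}}}{\sqrt{W_k}+\sqrt{W_{k+1}}}\Bigg)^{1/2}.
\end{aligned}
$$

The last step uses $b_k=W_k-W_{k+1}$. Since $b_k/\pi_k=u_k$ is nondecreasing for $k\ge\kappa$, we have $W_{k+1}/W_k\ge\Pi_{k+1}/\Pi_k$. The $k$th fraction is thus at most $t_k$, which proves $H\le\Lambda_nG^*$.

The deterministic cutoff at $\kappa$ has margin $M_+\ge H$. By Lemma 1(2), $2I^*\ge-\ln(1-H^2)$. Hence

$$I_w=\ln(1+H)-\ln(1-H^2)\le H+2I^*\le(\Lambda_n+2)I^*.$$

*Lower bound.* Take $\nu$ from Lemma 4, with total mass $|\nu|$. For small $\epsilon>0$, consider the competent population

$$\mu_\epsilon=(1-\epsilon|\nu|)\,\delta_{1/2}+\epsilon\nu .$$

It has $a_k-b_k=\epsilon\sqrt{\pi_k}\gamma_k$, and $a_k,b_k\to\pi_k/2$ as $\epsilon\to0$. Since a deterministic cutoff is optimal,

$$\frac{2H}{\epsilon^2}\to\sum_k\gamma_k^2,\qquad
\frac{2G^*}{\epsilon^2}\to\max_{0\le j\le n}\frac{\big(\sum_{k\ge j}\sqrt{\pi_k}\gamma_k\big)^2}{\Pi_j}\le1+\frac8n .$$

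By (2) and Lemma 1(3), $\liminf I_w/I^*\ge\Lambda_n-O(\log n)$. Lemma 3 completes the proof. ∎

### 4.3 Tuning from a Public Rehearsal

The gap between Theorems 1 and 3 comes from each agent seeing only its own record. Suppose instead that scores are public, and that all agents answer one more calibration question in public. Let $\hat A_j$ and $\hat B_j$ be the fractions of all $N$ agents who scored at least $j$ on the first $n$ questions and answer this rehearsal correctly and incorrectly, respectively.

The *rehearsal rule* uses, for the final vote, a cutoff $j\in\{0,\dots,n\}$ that maximizes $\sqrt{\hat A_j}-\sqrt{\hat B_j}$. Choosing a threshold from data is a familiar idea [6, 7]. Theorem 3 lets us compare it with weighted voting.

**Corollary 4.** *For every population and every $N$, the rehearsal rule errs with probability at most*

$$8(n+1)\exp\Big(-\frac{NH}{36\Lambda_n}\Big).$$

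*In particular, if $I_w\le1$, its error decays at exponential rate at least $I_w/(72\Lambda_n)$. Here $H$ and $I_w$ refer to $n$ calibration rounds.*

**Proof.** A binomial proportion $\hat x$ from $N$ trials with mean $x$ satisfies $\mathbb P(|\sqrt{\hat x}-\sqrt x|\ge t)\le2e^{-Nt^2}$ [14]. Take $t=\frac16\sqrt{H/\Lambda_n}$. Apply this to all $\hat A_j,\hat B_j$ and to their counterparts on the final task, which have the same means $A_j,B_j$. Except with the stated probability, all $4(n+1)$ deviations are smaller than $t$.

By Theorem 3, some $j$ has $\sqrt{A_j}-\sqrt{B_j}\ge6t$. The selected cutoff therefore has $\sqrt{A_j}-\sqrt{B_j}>2t$, so its correct votes outnumber its incorrect votes on the final task. Finally, $H=1-e^{-I_w}\ge I_w/2$ when $I_w\le1$. ∎

## 5 Summary and Future Work

For independent agents sampled from a population that is competent on average, the best fixed gate has worst-case price asymptotic to $2^{n/2}$. Tuning reduces this to about $0.153n$, and no gate does better. These prices grow with $n$ because weighted voting can exploit long records more fully. They do not imply that more calibration makes the best gate less accurate.

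Two questions remain. First, the linear lower bound in Theorem 3 uses very small exponents, as it must for competent populations by the logarithmic bound of [12, 13]. We have not determined the sharp tuned price as a joint function of $n$ and $h$. Second, our proofs rely on independence, and we do not know how the prices change when agents share errors.

## Appendix

### A.1 Proof for Lemma 2

**Part (1).** We have

$$\frac{ds}{dp}=n\sum_{k=0}^{n-1}(q_{k+1}-q_k)\binom{n-1}{k}p^k(1-p)^{n-1-k}.$$

The coefficients are nonnegative, and at most two consecutive ones are nonzero. So $s'$ is a product of powers of $p$ and $1-p$ with a positive affine function on $(0,1)$, and is log-concave. Since $s$ is nondecreasing, $\theta(s-\alpha)\ge0$. Average competence gives

$$M=\int\theta(s-\alpha)\,d\mu+\alpha\int\theta\,d\mu\ge\int\theta(s-\alpha)\,d\mu\ge0 .$$

As $\alpha\le1/2$, we have $q_0=0$, so $s(\theta)=\int_{-1}^\theta s'$. The cumulative integral of a log-concave function is log-concave [15]. Thus $s(\theta)\le\alpha e^{c\theta}$, where

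$$c=\frac{s'(0)}\alpha=\frac1\alpha\sum_kq_k\pi_k(2k-n)\le n .$$

Hence $(1-c\theta)s\le e^{-c\theta}s\le\alpha$. Integrating gives $Q\le\alpha+cM\le\alpha+nM$.

**Parts (2) and (3), when $q_k=0$ for all $k<\kappa$.** Both $q_k$ and $u_k$ are nondecreasing on $k\ge\kappa$. Chebyshev's sum inequality with weights $\pi_k$, and the bound $u_k\le u_n$, give

$$\alpha W_\kappa\le B\le\alpha u_n=\alpha2^nb_n .$$

Write $y_k=\sum_{j\ge\kappa}d_j\mathbf 1\{k\ge j\}$. The triangle inequality and Lemma 1(4) give

$$\sqrt H\le\sum_{j\ge\kappa}d_j\sqrt{W_j},\qquad \sqrt{BG}\ge\sum_{j\ge\kappa}d_j\min\{W_j,B\}.$$

Comparing term by term,

$$\frac HG\le\max_{\kappa\le j\le n}\max\Big\{\frac{W_j}B,\frac B{W_j}\Big\}\le\max\{1/\alpha,\ \alpha2^n\}.$$

For (3), let $J$ be the least score with $q_J>0$. Lemma 1(4) gives $G\ge By_J^2\ge\alpha W_\kappa y_J^2$. Therefore

$$H=\sum_{k\ge\kappa}q_kb_ky_k^2+\sum_{k\ge\kappa}(1-q_k)b_ky_k^2\le M+W_\kappa y_J^2\le M+G/\alpha .$$

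**Parts (2) and (3), when $q_k>0$ for some $k<\kappa$.** Now $q_k=1$ for all $k\ge\kappa$. By convexity, $(u_k-u_{k+1})_+$ is nonincreasing. Chebyshev's sum inequality and average competence give

$$M_+-M=\sum_k\pi_kq_k(u_k-u_{k+1})_+\le\alpha\sum_k(b_k-a_k)_+\le\alpha M_+ .$$

Thus $M\ge(1-\alpha)M_+\ge H/2$, which proves (3).

For (2), we first note that $(1+\theta)^n\ge(1+n\theta)(1+\theta^2)$ on $[-1,1]$ for $n\ge3$. At $n=3$ the difference is $2\theta^2(1-\theta)$, and multiplying by $1+\theta$ gives the induction step. Also $1+\sqrt{1-\theta^2}\ge2-\theta^2\ge2/(1+\theta^2)$. Applying Cauchy–Schwarz to $\sqrt{a_nb_n}$, we obtain

$$(\sqrt{a_n}+\sqrt{b_n})^2\ge2^{-n}\!\int(1+\theta)^n\big(1+\sqrt{1-\theta^2}\big)d\mu\ge2^{1-n}\!\int(1+n\theta)\,d\mu\ge2^{1-n}.$$

Consequently,

$$\xi:=\frac{y_n}{y_n+2}=\frac{a_n-b_n}{(\sqrt{a_n}+\sqrt{b_n})^2}\le\min\{1,\ 2^{n-1}M_+\}.$$

Moreover, $H=\sum_{k\ge\kappa}(a_k-b_k)\frac{y_k}{y_k+2}\le\xi M_+$. Lemma 1(2) and part (1) now give

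$$\frac HG\le\frac{2\xi M_+(\alpha+nM)}{M^2}\le\frac{\alpha2^n}{(1-\alpha)^2}+4n .\qquad∎$$

### A.2 Proof for Lemma 3

Define the increasing sequence

$$m_k=\frac{\sqrt{k+1}-\sqrt{n-k}}{\sqrt{k+1}+\sqrt{n-k}} .$$

We have $t_n=m_n=1$, and for $k<n$,

$$t_k=\tanh\Big(\tfrac14\ln\frac{\Pi_k}{\Pi_{k+1}}\Big),\qquad m_k=\tanh\Big(\tfrac14\ln\frac{\pi_k}{\pi_{k+1}}\Big).$$

Since $(\pi_k)$ is log-concave, $e_k=\ln(\Pi_k/\pi_k)$ is nonincreasing, with $e_n=0$. As $\tanh$ is increasing and 1-Lipschitz,

$$0\le t_k-m_k\le\tfrac14(e_k-e_{k+1})\qquad(k<n).\tag{4}$$

Let $r=\lceil n/2\rceil$. Use (4) for $k\ge r$, and $t_k\le\frac14\ln(\Pi_k/\Pi_{k+1})$ for $k<r$. Both sums telescope, giving

$$0\le\Lambda_n-\sum_{k\ge r}m_k\le\tfrac14\ln(1/\pi_r)\le\tfrac14\ln(n+1).\tag{5}$$

Finally, $\frac1{n+1}\sum_{k\ge r}m_k$ is a Riemann sum of a bounded monotone function. It differs by $O(1/n)$ from

$$\int_{1/2}^1\frac{\sqrt x-\sqrt{1-x}}{\sqrt x+\sqrt{1-x}}\,dx=\int_0^{\pi/4}\tan v\,\cos2v\,dv=\frac{1-\ln2}2,$$

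where we substituted $x=(1+\sin2v)/2$. ∎

### A.3 Proof for Lemma 4

We use a theorem of Urbanik [16] (see also [17]): for every $c>0$, there is a probability density on $(0,\infty)$ whose $k$th moment is $(k!)^c$ for all integers $k\ge0$.

**Step 1: The measure.** Let $Z_1,Z_2$ be independent with this density for $c=1/2$. Define a measure $\sigma$ on $(0,1)$ by

$$\int F\,d\sigma=\frac1{\sqrt{2^nn!}}\ \mathbb E\Big[(Z_1+Z_2)^nF\Big(\frac{Z_1}{Z_1+Z_2}\Big)\Big].$$

Then

$$\int P_k\,d\sigma=\binom nk\sqrt{\frac{k!\,(n-k)!}{2^nn!}}=\sqrt{\pi_k}.\tag{6}$$

In particular, $\sigma$ has total mass $\sum_k\sqrt{\pi_k}\le\sqrt{n+1}$. Set

$$\eta=8\sqrt{(\ln n)/n},\qquad d\nu=\theta^{-1/2}\,\mathbf 1\{\theta\ge\eta\}\,d\sigma .$$

Let $\mathbb E_k$ denote expectation under the probability measure $P_k\,d\sigma/\sqrt{\pi_k}$. Then $\gamma_k=\mathbb E_kg(\theta)$, where $g(\theta)=\sqrt\theta$ for $\theta\ge\eta$ and $g(\theta)=0$ otherwise.

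**Step 2: Conditional moments.** Let $R=p/(1-p)$ and $\rho_k=\sqrt{(k+1)/(n-k)}$. The identity $RP_k=\rho_k^2P_{k+1}$ and (6) give, for $1\le k<n$,

$$\mathbb E_kR=\rho_k,\qquad \mathbb E_kR^{-1}=1/\rho_{k-1}.$$

Now $\theta=(R-1)/(R+1)$ is concave in $R$ and convex in $1/R$, and $m_k=(\rho_k-1)/(\rho_k+1)$. By Jensen's inequality,

$$m_{k-1}\le\mathbb E_k\theta\le m_k .\tag{7}$$

Using $(1+x)^2\ge4x$ twice,

$$(\theta-m_k)^2=\frac{4(R-\rho_k)^2}{(1+R)^2(1+\rho_k)^2}\le\frac14\Big(\frac R{\rho_k}+\frac{\rho_k}R-2\Big).$$

Hence, for $n/2\le k<n$,

$$\mathbb E_k(\theta-m_k)^2\le\frac14\Bigg(\sqrt{\Big(1+\frac1k\Big)\Big(1+\frac1{n-k}\Big)}-1\Bigg)\le\frac1{4(n-k)}.\tag{8}$$

For $k\ge n/2$, we also have

$$m_k=\frac{2k+1-n}{(\sqrt{k+1}+\sqrt{n-k})^2}\ge\frac{2k+1-n}{2(n+1)}\ge\frac1{4n}.\tag{9}$$

**Step 3: Proof of (1).** First suppose that $\Pi_j\le n^{-5}$. Every $k\ge j$ then satisfies $k>n/2$, so $P_k(p)\le\pi_k$ for $p\le1/2$. It follows that

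$$\mathbb E_k\mathbf 1\{\theta<0\}\le\sqrt{(n+1)\pi_k}\le2n^{-2}.$$

By Jensen's inequality, (7), (9) and (4),

$$\gamma_k^2\le\mathbb E_k\theta_+\le m_k+2n^{-2}\le(1+8/n)\,t_k .$$

For $k=n$ this holds because $m_n=t_n=1$. Since $\sqrt{\pi_kt_k}=\sqrt{\Pi_k}-\sqrt{\Pi_{k+1}}$, summing over $k\ge j$ proves (1).

Now suppose that $\Pi_j>n^{-5}$. The left side of (1) is at most $\int g\,d\sigma\le\sigma(\theta\ge\eta)$. Let $S$ be the set of scores $k\ge n/2+n\eta/4$. By Hoeffding's inequality, $\sum_{k\in S}\pi_k\le n^{-8}$, and $\sum_{k\in S}P_k(p)\ge1-n^{-8}\ge1/2$ whenever $\theta\ge\eta$. By (6) and Cauchy–Schwarz,

$$\sigma(\theta\ge\eta)\le2\sum_{k\in S}\sqrt{\pi_k}\le2\sqrt{n+1}\;n^{-4}\le n^{-5/2}<\sqrt{\Pi_j}.$$

**Step 4: Proof of (2).** For $m\ge2\eta$ and every $\theta\in[-1,1]$,

$$2\sqrt m\,g(\theta)\ge\theta+m-6(\theta-m)^2/m .$$

If $\theta\ge m/2$, this follows from $(\sqrt\theta-\sqrt m)^2\le(\theta-m)^2/m$. If $\theta<m/2$, the right side is negative.

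Take $k<n$ with $m_k\ge2\eta$. Taking expectations and using (7)–(9),

$$\gamma_k^2\ge2\sqrt{m_k}\,\gamma_k-m_k\ge m_{k-1}-\frac{3(n+1)}{(n-k)(2k+1-n)}=m_{k-1}-\frac3{n-k}-\frac6{2k+1-n}.$$

The last two terms sum to $O(\log n)$, and replacing $m_{k-1}$ by $m_k$ changes the total by $O(1)$. By (9), only $O(n\eta)$ indices $k\ge n/2$ have $m_k<2\eta$. They contribute $O(n\eta^2)=O(\log n)$ to $\sum_{k\ge n/2}m_k$. Thus

$$\sum_k\gamma_k^2\ge\sum_{k\ge n/2}m_k-O(\log n),$$

and (5) gives (2). ∎

### A.4 Proof for the Remaining Cases of Theorem 1

Let $q$ be the cutoff gate of level $\alpha=2^{-n/2}$.

**Case $H>1-n^{-4}$.** Since $q_n=1$, we have $s\ge p^n\ge1-n(1-\theta)/2$. For $\theta\ge0$, this gives

$$1-\theta s\le(1-\theta)+(1-s)\le n(1-\theta^2).$$

For $\theta<0$, we have $1-\theta s\le2\le n$. Integrating and using Lemma 1(1), we get $1-M\le n(1-H)$. By Lemma 1(2),

$$1-G\le\sqrt{2n(1-H)}\le(1-H)^{1/4}.$$

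The price is therefore at most 4.

**Case $1/n<H\le1-n^{-4}$.** Here $I_w\le4\ln n$. By (3), the price is uniformly bounded for each fixed $n$, so we may assume that $n$ is large.

By Stirling's formula, $\Pi_{\lceil3n/4\rceil}>2^{-n/2}$, so the gate admits only scores $k\ge3n/4$. With $\theta_0=(2n)^{-1/2}$,

$$s(\theta_0)\ge\alpha\big[(1+\theta_0)^3(1-\theta_0)\big]^{n/4}\ge\alpha(1+\theta_0)^{n/4}.$$

Lemma 1(1) gives $\int_{\theta\ge\theta_0}\theta\,d\mu\ge H-\theta_0^2\ge1/(2n)$. By Lemma 2(1), for large $n$,

$$M\ge\frac\alpha{2n}\big[(1+\theta_0)^{n/4}-1\big]\ge n^3\alpha,\qquad G\ge\frac{M^2}{2(\alpha+nM)}\ge\frac{n^2\alpha}4 .$$

The price is at most $16\ln n/(n^2\alpha)\le2^{n/2}$. ∎

### A.5 Proof for the Lower Bound in Theorem 2

Let $\mu$ be competent on average with $I_w\ge h$. Then $H\ge1-e^{-h}\ge h/2$. By (3), the cutoff gate of level $2^{-n/2}$ guarantees $I_q=\Omega(2^{-n/2}h)$. It remains to find a gate that guarantees $\Omega(h^{3/2})$.

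Put $\theta_0=\sqrt h/2$, so that $H\ge2\theta_0^2$. Choose the cutoff gate with $s(\theta_0)=\theta_0$. It exists by continuity, depends only on $n$ and $h$, and has level $\alpha\le\theta_0\le1/2$. We show that

$$G\ge H\theta_0/48,\tag{10}$$

which implies $I_q\ge h^{3/2}/192$.

**Step 1: A large margin suffices.** Wherever $s>2\theta_0$, we have $\theta>\theta_0$ and $s-\alpha\ge s/2$. Lemma 2(1) therefore gives

$$Q\le2\theta_0+2M/\theta_0 .$$

If $M\ge H/4$, then $M\ge\theta_0^2/2$, and so $Q\le6M/\theta_0$. By Lemma 1(2), $G\ge M\theta_0/12$, which gives (10).

**Step 2: The case $\alpha\ge\theta_0/2$.** Lemma 2(3) gives $H\le2M+2G/\theta_0$. So $M\ge H/4$ or $G\ge H\theta_0/4$, and either implies (10).

**Step 3: The case $\alpha<\theta_0/2$.** Let $\psi(\theta)=s(\theta)-\alpha-\theta/2$. Then $\psi(0)=0$ and $\psi(\theta_0)>0$. We claim that $\psi\ge0$ on $[\theta_0,1]$.

If $q_n<1$, then $s=q_np^n$, and the claim follows from convexity. If $q_n=1$, then $\psi(1)>0$. A negative value in $(\theta_0,1)$ would force $\psi'$ to take the signs $+,-,+$ in that order. This is impossible because $s'$ is log-concave, hence unimodal.

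By Lemmas 2(1) and 1(1),

$$M\ge\frac12\int_{\theta\ge\theta_0}\theta^2\,d\mu\ge\frac{H-\theta_0^2}2\ge\frac H4 ,$$

and Step 1 gives (10). ∎
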